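# Optimal Computational Trade-Off of Splitting Methods in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how computation should be divided between the two nested loops of a method that minimizes a sum of two convex functions by working on one at a time. For Lipschitz functions on high-dimensional powers of an arbitrary normed space, we determine, up to absolute constants, the smallest error achievable with $k$ outer and $N$ inner iterations. A constant number of inner iterations per outer iteration attains it. The lower bound covers all randomized methods, with no span assumption.

The outer loop turns out to be governed by Burkholder's UMD property: the $O(1/k)$ rate of Euclidean splitting extends exactly to UMD geometries. When one function is smooth, these geometries also admit the rate $O(1/k^2)$ in outer iterations. Both rates hold in every $\ell_p$ with $1<p<\infty$, and up to logarithms in $\ell_\infty$. For $p>2$, methods using one gradient per outer iteration cannot achieve them.

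## 1 Introduction

Many problems in machine learning and imaging take the form
$$\min_{x\in D} f(x):=g(x)+h(x), \tag{1}$$
where $g$ and $h$ are convex and each is easier to handle than their sum. Proximal-gradient methods and Douglas–Rachford splitting treat the two functions in turn. When their subproblems are solved iteratively, the algorithm has two nested loops.

Machart, Anthoine and Baldassarre [1] proposed to judge such an algorithm by the cost $C_{\rm out}k+C_{\rm in}N$ of its $k$ outer and $N$ inner iterations. They minimized this cost subject to the error bounds of [2], and concluded in favour of a constant number of inner iterations. They stressed that this optimizes a bound rather than the true error, and called for a sharper, problem-dependent analysis. The underlying question is the least cost over *all* methods, and how it depends on the problem.

In Euclidean geometry, much is now known. The outer error is $O(1/k)$ for Lipschitz functions [3] and $O(1/k^2)$ when $g$ is smooth [4]. Sliding methods keep these rates with an optimal total number of inner iterations [5, 6], and polyhedral structure allows cheaper inner loops [7]. Matching outer lower bounds are known for span-restricted methods [8] and for proximal oracles [9].

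However, radii and Lipschitz constants are often dimension-free only in another norm. The number of *subgradients* needed in general norms has been studied extensively [10, 11, 12]. To our knowledge, the number of *outer iterations* has not been determined. In $\ell_p$ with $p>2$, for instance, accelerated methods have the rate $k^{-1-2/p}$, which is optimal with one gradient per iteration [13, 14]. This leaves open whether more inner work can restore the Euclidean rate.

The main contribution of this paper is the formula
$$\text{minimax error}\ \asymp\ \frac{\beta_k}{k}+\frac{\gamma_N}{N}, \tag{2}$$
where $\beta_k$ is the $k$-step UMD (unconditional martingale differences) constant of the norm, and $\gamma_N$ is the martingale variation that governs mirror descent. The first term is the new one. Attaining it requires a new splitting method, and matching it requires turning an arbitrary martingale into a hard pair of convex functions.

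Several earlier ideas enter the proof. Sherman [15] showed that coupling primal and dual variables in the regularizer overcomes the lack of strong convexity for explicit $\ell_\infty$–$\ell_1$ bilinear problems. His method is the closest algorithmic precursor. Burkholder's functions [16] were brought to online learning by Foster, Rakhlin and Sridharan [17]. Kalton, Konyagin and Veselý [18] related UMD to writing quadratic forms as differences of convex functions. We also use dual averaging [19], potentials defined by backward induction [20], and round elimination [21, 22], which was applied to linear programming in [23].

Section 2 introduces the two constants, and Section 3 defines the cost and the admissible methods. Section 4 states the results and gives an explicit algorithm for $\ell_p$. Complete proofs are in the Appendix.

## 2 Setting

### 2.1 Composite Problems in a Normed Space

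Let $X\ne\{0\}$ be a finite-dimensional normed space, with unit ball $\mathbb B$ and dual unit ball $\mathbb B^*$. The set $D\subseteq\mathbb B$ is nonempty, closed and convex. The functions $g,h:X\to\mathbb R$ are convex, $x^*$ solves (1), and $f^*=f(x^*)$. We consider two scenarios:

1. **Lipschitz:** $g$ and $h$ are $1$-Lipschitz.
2. **Smooth:** $\nabla g$ is $L$-Lipschitz from $X$ to $X^*$, and $h$ is $M$-Lipschitz.

Other radii and constants follow by scaling.

Fix any $p\in(1,\infty)$, and let $q=p/(p-1)$ and $p^*=\max(p,q)$. We write $\ell_p^d(X)$ for $X^d$ with the norm $(\frac1d\sum_m\|x^{(m)}\|^p)^{1/p}$. Its dual under the averaged pairing is $\ell_q^d(X^*)$. Letting $d$ grow gives the large-scale regime, in which dimension-dependent methods such as cutting planes do not help.

### 2.2 Two Martingale Constants

Consider $X$-valued martingales $x_0,\dots,x_k$ on finite probability spaces, with $\|x_k\|_{L_p}\le1$. The initial value may be random. With $\Delta x_i=x_i-x_{i-1}$, define
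$$\beta_k=\sup\Big\|\sum_{i=1}^k(-1)^i\Delta x_i\Big\|_{L_p},\qquad \gamma_k=\sup\sum_{i=1}^k\|\Delta x_i\|_{L_p}.$$
We use three elementary facts.

- Both sequences are nondecreasing and subadditive, as one sees by padding or cutting a martingale. Also $1\le\beta_k\le\gamma_k\le2k$.
- The bound $\beta_k$ holds for martingales of any length and any deterministic signs with at most $k$ constant runs. It suffices to merge the steps in each run.
- Both constants are the same for $X$ and $\ell_p^d(X)$, since the coordinate index can be regarded as a random variable revealed at time $0$.

The number $\beta=\sup_k\beta_k$ is the *UMD constant* of $X$. A Banach space is UMD if this constant is bounded over its finite-dimensional subspaces [24]. We recall the scalar case, which by the third fact covers $\ell_p^d$.

**Proposition 1 (Burkholder [16]).** *For $X=\mathbb R$, $\beta=p^*-1$. The function*
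$$U(x,y)=p(1-1/p^*)^{p-1}\big(|y|-(p^*-1)|x|\big)\big(|x|+|y|\big)^{p-1}$$
*satisfies $U(x,y)\ge|y|^p-(p^*-1)^p|x|^p$, and the maps $t\mapsto U(x+t,y\pm t)$ are concave.*

**Proposition 2 (Martingale cotype; see [24]).** *For $X=\mathbb R$ and $r=\max(p,2)$, every martingale satisfies $(\sum_{i\le N}\|\Delta x_i\|_{L_p}^r)^{1/r}\le C_p\|x_N\|_{L_p}$.*

Hence $\gamma_N=O_p(N^{1-1/r})$ in $\ell_p^d$. This order is attained by a normalized random walk if $p\le2$, and by a single jump at a uniformly random time if $p\ge2$.

## 3 Defining the Problem

### 3.1 The Computational Cost of Splitting Methods

A *splitting method* consists of a $g$-routine and an $h$-routine, as in the two-party model of [25]. Each has its own memory and accesses only its own function. They may share random coins.

An *inner iteration* queries the value and a subgradient of one function at a point of $\mathbb B$. In an *outer iteration*, the $g$-routine works and sends a message, and then the $h$-routine does the same. In the last outer iteration, the $h$-routine outputs a point $x^{\rm out}\in D$ instead. The cost is
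$$C_{\rm glob}=C_{\rm out}\,k+C_{\rm in}\,N,$$
where $N$ counts the inner iterations of both routines. Thus $C_{\rm out}$ is the price of passing from one function to the other, such as a communication or a call to an external solver. Unlike [1], we allow an inner loop on $g$ as well as on $h$.

Messages have at most $b$ bits. Some limit is necessary, since otherwise a routine could send its whole function. Our methods send a few vectors. Our lower bounds allow superpolynomially many bits, so they also cover exchanges of metrics, bundles or higher derivatives.

### 3.2 The Minimax Trade-off

In the Lipschitz scenario with $D=\mathbb B$, let
$$\mathcal E(k,N)=\inf_{\text{methods}}\ \sup_{g,h}\ \mathbb E\big[f(x^{\rm out})-f^*\big].$$
The supremum includes the oracle's choice of subgradients. The value $N=\infty$ means that each routine knows its own function completely. Thus $\mathcal E(k,\infty)$ is the error that no inner solver can remove.

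## 4 Results

### 4.1 Optimal Strategies

#### Scenario 1: Lipschitz functions

**Proposition 3 (Upper bound).** *Let $X$ have dimension $n$, and let $N\ge2k$. A deterministic method with $l=\lfloor N/2k\rfloor$ inner iterations per function and per outer iteration, and messages of $\lceil4n\log_2(7k)\rceil$ bits, achieves*
$$f(x^{\rm out})-f^*\le\frac{3\beta_k}{k}+\frac{32\gamma_N}{N}.$$
*For $N=\infty$, the second term can be dropped.*

**Proposition 4 (Lower bound).** *Fix $X,p,k,N$. For all sufficiently large $d$ and all $b\le2^{\sqrt d}$, the minimax error in $\ell_p^d(X)$ satisfies*
$$\mathcal E(k,\infty)\ge\frac{\beta_k}{768\,k},\qquad \mathcal E(k,N)\ge\frac{\gamma_N}{24\,N}.$$

Together these prove (2). To express the result as a cost, let
$$k(\rho)=\min\{k:\beta_k/k\le\rho\},\qquad N(\rho)=\min\{N:\gamma_N/N\le\rho\}.$$

**Proposition 5 (Optimal cost).** *Allow messages of the length in Proposition 3, or of any larger length polynomial in $d$. For all prices, the least cost of a budget $(k,N)$ that ensures expected error at most $\rho$ in every $\ell_p^d(X)$ lies between*
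$$C_{\rm out}\,k(768\rho)+C_{\rm in}\,N(24\rho)\quad\text{and}\quad C_{\rm out}\,k(\rho/35)+2C_{\rm in}\,N(\rho/35).$$
*For the spaces $\ell_p^d$ and $\rho\le1$, it is $\Theta_p\big(C_{\rm out}\,\rho^{-1}+C_{\rm in}\,\rho^{-\max(p,2)}\big)$.*

At the endpoints of the $\ell_p$ scale, a logarithm appears and is necessary.

**Proposition 6 (The norms $\ell_1$ and $\ell_\infty$).** *Let $n$ be large, $k\le n^{1/10}$, and $\lceil4n\log_2(7k)\rceil\le b\le2^{n^{1/10}}$. In both $\ell_1^n$ and $\ell_\infty^n$,*
$$\mathcal E(k,\infty)=\Theta\big(\min\{1,(\log n)/k\}\big).$$

#### Scenario 2: smooth $g$

To count inner iterations here, we use the uniform convexity condition
$$\Big\|\frac{x+x'}2\Big\|^r+\Big\|\frac{x-x'}{2\kappa}\Big\|^r\le\frac{\|x\|^r+\|x'\|^r}2,\qquad r\ge2. \tag{3}$$
In $\ell_p$ with $p\ge2$, this is Clarkson's inequality, with $r=p$ and $\kappa=1$.

**Proposition 7 (Acceleration in every UMD geometry).** *Let $\rho\le L$. In any $X$, accuracy $\rho$ is reached in*
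$$k=O\big(\beta\sqrt{L/\rho}\big)$$
*outer iterations, each exchanging $O(1)$ vectors. The method uses $O(k+L/\rho)$ gradients of $g$ and one exact subproblem involving $h$ per outer iteration.*

*Under (3), the same $k$ is achieved using only*
$$N_g=O\big(k+(\kappa^2L/\rho)^{r/(r+2)}\big),\qquad N_h=O\big(k+(24\kappa M/\rho)^r\big)$$
*gradients of $g$ and subgradients of $h$, respectively.*

**Proposition 8 (Smooth lower bound).** *In the setting of Proposition 4, suppose that $\frac12\|\cdot\|^2$ has a $\varsigma$-Lipschitz gradient on $\ell_p^d(X)$. Put $e_k=\beta_k/(768k)$. Every method with $k$ outer iterations has expected error at least $Le_k^2/(2\varsigma)$ on some smooth instance in which $g$ and $h$ are $(Le_k/\varsigma)$-Lipschitz.*

For $\ell_p$ with $p\ge2$, one can take $\varsigma=p-1$.

*Sketch of proof (complete proofs are in Section 6).* The method maintains a point $x$ and a multiplier $a$ that prices the disagreement between the two routines. Its error certificate contains the term $c\langle a,x\rangle$, where $c$ rises from $0$ to $1$ during the work on $g$ and returns to $0$ during the work on $h$. This term is neither convex nor concave. Compensating for it over $k$ oscillations costs $O(\beta_k)$, regardless of the number of inner iterations.

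Conversely, we place copies of a nearly extremal martingale along the paths of a large tree. The routines own alternate levels of the tree. The alternating signs make the optimal value encode a bit at the leaf that they jointly select, and finding this bit takes one message per level. ∎

### 4.2 Comments and Interpretation of the Results

#### A characterization of fast splitting

Take $p=2$ and let $X$ range over the finite-dimensional subspaces of a Banach space. By Propositions 3 and 4, *an outer rate $C/k$ holds uniformly over the spaces $\ell_2^d(X)$ if and only if that Banach space is UMD.* The best $C$ is its UMD constant, up to an absolute factor.

Uniform convexity and uniform smoothness do not suffice. Nested mixed norms that alternate two distinct exponents in $(1,\infty)$ have both properties uniformly in the depth, yet their UMD constants grow exponentially with it [26].

#### What inner iterations buy

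The table gives the error after $k$ outer iterations, with $L=1$. The middle column uses the methods of [14], or conditional gradient for $p=\infty$, after Moreau smoothing in the Lipschitz rows.

| Geometry and scenario | One (smoothed) gradient per outer iteration | This paper |
|---|---|---|
| $\ell_p$, $2<p<\infty$, Lipschitz | $k^{-1/2-1/p}$ | $\Theta_p(1/k)$ |
| $\ell_p$, $2<p<\infty$, smooth | $k^{-1-2/p}$ | $\Theta_p(1/k^2)$ |
| $\ell_\infty^n$, Lipschitz | $\sqrt{(\log n)/k}$ | $O((\log n)/k)$ |
| $\ell_\infty^n$, smooth | $1/k$ | $O((\log n)^2/k^2)$ |

Euclidean methods give the exponents in the last column only with factors polynomial in the dimension.

The gain requires no increase in the order of the total number of gradients. For $2\le p<\infty$, the count $N_g$ in Proposition 7 matches the deterministic lower bound $\Omega_p((L/\rho)^{p/(p+2)})$ of [13].

The Schatten $p$-norm has $\beta=O(p^*)$ [27]. Taking $p^*=\ln n$ extends the upper bounds in the last two rows to the trace norm and the operator norm on $n\times n$ matrices.

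#### Constant number of inner iterations

In the Lipschitz scenario, the constant schedule advocated in [1] is optimal among all splitting methods, in every geometry. The same schedule is optimal for all prices, up to the constants in Proposition 5.

### 4.3 On the Usability of the Optimal Strategies

For a general norm, the method uses potentials that are independent of $g$ and $h$ but may be hard to compute. In $\ell_p^n$ with $p\ge2$, they can be made explicit. With the usual unnormalized norm, let
$$\Psi(x,a)=\sum_{i=1}^n\ \sup_{y\in\mathbb R}\Big\{a_iy-\frac{U(x_i,y)}{p(p-1)^{p-1}}\Big\}.$$

**Algorithm 1: Splitting in $\ell_p^n$**

> **Require:** $k$ and $l$. Set $N=2kl$, $\theta=4N^{1-1/p}/l$, $w=v=0$, $c=0$.
>
> **Repeat $k$ times:** perform the following step $l$ times with $(\phi,\varepsilon)=(g,+1)$, then $l$ times with $(\phi,\varepsilon)=(h,-1)$.
>
> 1. Let $(x,a)$ minimize $\Psi(x,a)+\theta\|x\|_p^p-c\langle a,x\rangle+\langle w,x\rangle+\langle a,v\rangle$ over $D\times\mathbb B^*$.
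> 2. Query $u\in\partial\phi(x)$.
> 3. Set $w\leftarrow w+u/l$, $\ v\leftarrow v+\varepsilon x/l$, $\ c\leftarrow c+\varepsilon/l$.
>
> **Output** the average of the points at which $h$ was queried.

**Proposition 9 (An explicit method).** *The problem in step 1 is convex. In the Lipschitz scenario, Algorithm 1 has error at most $p/k+16N^{-1/p}$.*

For $D=\mathbb B$, dualizing the two norm constraints separates step 1 into $n$ convex problems in two real variables.

## 5 Conclusion and future work

We determined the trade-off between outer and inner iterations over all splitting methods. Martingale transforms govern the outer loop, martingale variation governs the inner loop, and one method attains both limits.

Some questions remain. For a general norm, the lower bound concerns large powers $\ell_p^d(X)$, and we do not determine the complexity in a fixed small dimension. In the smooth scenario, the dependence on the UMD constant is shown necessary only for smooth norms. Our cost also omits the arithmetic spent on the potentials, so efficient implementations beyond $\ell_p$ and a numerical assessment are left for future work.

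## 6 Appendix

### A common scheme for the upper bounds

Let $Z=D\times\mathbb B^*$. For $z=(x,a)$, write $Q(z)=\langle a,x\rangle$.

A *schedule* consists of steps $s=1,\dots,S$, grouped into $2k$ phases that belong alternately to $g$ and $h$. Step $s$ has:

- a sign $\varepsilon_s$, equal to $+1$ for $g$ and $-1$ for $h$;
- a weight $\eta_s>0$, with the weights of each phase summing to $1$;
- a convex nondecreasing penalty $\pi_s:[0,\infty)\to[0,\infty)$.

The sums $c_s=\sum_{j\le s}\varepsilon_j\eta_j$ go from $0$ to $1$ and back, $k$ times.

*Potentials* for the schedule are bounded, concave, upper semicontinuous functions $W_0,\dots,W_S$ on $Z$ such that $W_S\ge0$ and, with $\widetilde W_s=W_s-\varepsilon_s\eta_sQ$,
$$W_{s-1}\Big(\frac{z+z'}2\Big)\ge\frac{\widetilde W_s(z)+\widetilde W_s(z')}2+\pi_s(\|x-x'\|)\qquad(z,z'\in Z). \tag{4}$$

**Algorithm 2: General scheme**

> Start with the linear form $\lambda=0$ on $X\times X^*$. For $s=1,\dots,S$:
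>
> 1. Let $(\hat x_s,\hat a_s)$ maximize $\lambda+\widetilde W_s$ over $Z$.
> 2. Choose a convex model $\varphi_s:X\to\mathbb R$, which may depend on $\hat x_s$.
> 3. Find a saddle point $(\bar x_s,z^\circ)$, with $z^\circ=(x^\circ,a^\circ)$, of
> $$\min_{\bar x\in D}\max_{z\in Z}\ \lambda(z)+W_s(z)+\eta_s\big[\varphi_s(\bar x)-\varphi_s(x)-\varepsilon_s\langle a,\bar x\rangle\big]+\pi_s(\|\bar x-\hat x_s\|).$$
> 4. Take $u_s\in\partial\varphi_s(x^\circ)$ such that $z^\circ$ remains a maximizer when $\varphi_s(x)$ is replaced by its linearization $\langle u_s,x\rangle-\varphi_s^*(u_s)$.
> 5. Replace $\lambda(z)$ by $\lambda(z)-\eta_s\big(\langle u_s,x\rangle+\varepsilon_s\langle a,\bar x_s\rangle\big)$.
>
> Between phases, round each of the two vectors defining $\lambda$ to accuracy $1/(8k)$ and send them.

The function in step 3 is convex and continuous in $\bar x$, and concave and upper semicontinuous in $z$. A saddle point therefore exists by the minimax theorem. The vector $u_s$ exists by the subdifferential sum rule, since $\varphi_s$ is finite everywhere.

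Let $\bar x_g$ and $\bar x_h$ be the $\eta$-weighted averages of $\bar x_s$ over the $g$-steps and the $h$-steps.

**Lemma 1.** *For every $x\in D$,*
$$\sum_s\Big[\eta_s\big(\varphi_s(\bar x_s)-\varphi_s(x)\big)+\pi_s(\|\bar x_s-\hat x_s\|)\Big]+k\|\bar x_g-\bar x_h\|\le\max_ZW_0+1. \tag{5}$$

*Proof.* First ignore rounding. Let $\lambda_s$ be the form after step $s$, and put $V_s=\max_Z(\lambda_s+W_s)$. Apply (4) with $z'=(\hat x_s,\hat a_s)$. Since $z'$ maximizes $\lambda_{s-1}+\widetilde W_s$, we get
$$\lambda_{s-1}(z)+\widetilde W_s(z)+\pi_s(\|x-\hat x_s\|)\le V_{s-1}\qquad(z\in Z). \tag{6}$$
In step 3, exchange the minimum and the maximum, and choose $\bar x=x$. The resulting expression is the left side of (6), so the saddle value is at most $V_{s-1}$. By steps 4 and 5, this reads
$$V_s+\eta_s\big[\varphi_s(\bar x_s)+\varphi_s^*(u_s)\big]+\pi_s(\|\bar x_s-\hat x_s\|)\le V_{s-1}. \tag{7}$$
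Since $W_S\ge0$, every $(x,a)\in Z$ satisfies
$$V_S\ge\lambda_S(x,a)=-\sum_s\eta_s\langle u_s,x\rangle+k\langle a,\bar x_h-\bar x_g\rangle.$$
Sum (7), use $\varphi_s^*(u_s)-\langle u_s,x\rangle\ge-\varphi_s(x)$, and maximize over $a$. This gives (5) with right side $\max W_0$.

Each of the $2k-1$ roundings changes $\lambda$ by at most $1/(4k)$ on $Z$. Together they add at most $1/2$ to the telescoping sum, and at most $1/2$ to the formula for $\lambda_S$. ∎

**Lemma 2.** *Every schedule has potentials satisfying*
$$\max_ZW_0\le2\beta_k+\mathbb E\sum_s\pi_s(2\|\zeta_s\|),\qquad \zeta_s=x_s-x_{s-1/2}, \tag{8}$$
*for some finitely valued martingale $x_0,x_{1/2},x_1,\dots,x_S$ in $D$. Conditionally on the past, each $\zeta_s$ takes two opposite values with equal probability.*

*Proof.* Set $W_S=0$. Given $W_s$, let $T_s(y)$ be the maximum of the right side of (4) over pairs in $Z$ with midpoint $y$. By compactness, $T_s$ is bounded and upper semicontinuous. Let $W_{s-1}$ be its concave envelope. By Carathéodory's theorem and compactness, $W_{s-1}$ is upper semicontinuous, and each of its values is attained by a finite convex combination of values of $T_s$. Clearly (4) holds.

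Start from a maximizer $z_0$ of $W_0$. From $z_{s-1}$, draw $z_{s-1/2}$ according to a combination attaining $W_{s-1}(z_{s-1})$. Then draw $z_s$ uniformly from a pair attaining $T_s(z_{s-1/2})$. This defines a martingale $z_t=(x_t,a_t)$ in $Z$, and
$$W_0(z_0)=-\mathbb E\sum_s\varepsilon_s\eta_sQ(z_s)+\mathbb E\sum_s\pi_s(2\|\zeta_s\|).$$
Since $c_0=c_S=0$, summation by parts and the martingale property turn the first term into
$$\sum_sc_{s-1}\,\mathbb E\big[Q(z_s)-Q(z_{s-1})\big]=\mathbb E\Big\langle a_S,\sum_sc_{s-1}(x_s-x_{s-1})\Big\rangle.$$
Write $c_{s-1}=\int_0^1\mathbf 1[c_{s-1}>t]\,dt$. For fixed $t\in(0,1)$, the indicator is supported on $k$ intervals. It is therefore the average of the constant sequence $1$ and a sign sequence with at most $2k+1$ runs. As $\|a_S\|_*\le1$ and $\|x_S\|\le1$, the last display is at most $\frac12(\beta_1+\beta_{2k+1})\le2\beta_k$. ∎

### Proof of Proposition 3

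Use $l$ steps per phase, so that $S=2kl\in[N/2,N]$. Take $\eta_s=1/l$ and $\pi_s(t)=2t/l$. If step $s$ belongs to $\phi\in\{g,h\}$, let $\varphi_s$ be the linearization of $\phi$ at $\hat x_s$. Then $\varphi_s\le\phi$ and
$$\phi(\bar x_s)\le\varphi_s(\bar x_s)+2\|\bar x_s-\hat x_s\|.$$
Lemmas 1 and 2, Jensen's inequality and $\beta_k\ge1$ give
$$k\big[g(\bar x_g)+h(\bar x_h)+\|\bar x_g-\bar x_h\|-f^*\big]\le3\beta_k+\frac4l\gamma_{2S}\le3\beta_k+\frac8l\gamma_N.$$
Since $g$ is $1$-Lipschitz, the bracket is at least $f(\bar x_h)-f^*$. The $h$-routine outputs $\bar x_h$, and $kl\ge N/4$ yields the bound.

For $N=\infty$, use one step per phase, with $\varphi_s=\phi$ and $\pi_s=0$.

Both vectors defining $\lambda$ have norm at most $2k+1$. The ball of that radius has a $1/(8k)$-net with at most $(1+16k(2k+1))^n\le(7k)^{2n}$ points. This gives the message length. ∎

### Proof of Proposition 4

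#### A pointer problem

Consider the complete $J$-ary tree of depth $K$, with the root at level $0$. Each internal node points to a uniformly random child, and each leaf carries a uniformly random bit. All these choices are independent. Two players hold the pointers of alternate levels, and one of them holds the bits. They must find the bit of the leaf reached from the root.

The following lemma is standard [21, 22]. We include its proof.

**Lemma 3.** *Suppose the players exchange $K$ alternating messages of $b'$ bits, and the first speaker does not hold the root pointer. Any answer computed from the messages and public coins is correct with probability at most $\frac12+K\sqrt{b'/J}$.*

*Proof.* The case $K=0$ is clear. For $K\ge1$, we may fix the coins. The first speaker's input consists of independent parts $\alpha_1,\dots,\alpha_J$, one for each subtree. The first message $\mathsf m$ therefore satisfies $\sum_iI(\alpha_i;\mathsf m)\le b'$. By Pinsker's inequality, the total variation distance between the law of $(\alpha_i,\mathsf m)$ and the product of its marginals is at most $\sqrt{b'/J}$, on average over $i$.

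Given an instance of depth $K-1$, the players publicly and independently sample the root pointer $i$, the message $\mathsf m$, and the second speaker's inputs outside subtree $i$. They place their instance in subtree $i$. The first speaker privately samples the other $\alpha_j$ conditionally on $(\alpha_i,\mathsf m)$, or arbitrarily if this pair is impossible.

They then run the remaining $K-1$ messages. The simulated law is within $\sqrt{b'/J}$ of the true one, and the new first speaker does not hold the new root pointer. Induction concludes the proof. ∎

#### The outer bound

Put $K=2k+1$. Choose a martingale as in Section 2.2 with
$$\Gamma:=\Big\|\sum_{i=1}^k(-1)^i\Delta x_i\Big\|_{L_p}\ge\tfrac23\beta_k.$$
By duality, there is an $X^*$-valued variable $a$, measurable at time $k$, with $\|a\|_{L_q}\le1$ and
$$\sum_{i=1}^k(-1)^it_i=\Gamma,\qquad t_i:=\mathbb E\langle a,\Delta x_i\rangle.$$
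By sampling the filtration step by step, we may realize $x_i$ as a function of independent uniform variables $\xi_0,\dots,\xi_i$, and $a$ as a function of $\xi_0,\dots,\xi_k$.

**Step 1: vectors attached to paths.** Draw a shift $\sigma\in\{1-k,\dots,K-1\}$ with probability $\omega_\sigma/(3k-\frac12)$, where $\omega_{K-1}=\frac12$ and all other weights equal $1$. Backward induction on $m$ gives
$$\sum_{\sigma\ge m}(-1)^\sigma\omega_\sigma=\tfrac12(-1)^m\qquad(1-k\le m\le K-1). \tag{9}$$
Draw one common $\xi_0$, and attach independent copies of $\xi_1,\dots,\xi_k$ to every node of the tree. For a root-to-leaf path $P$, form the sequence $\xi^P$ by reading $\xi_i$, for $i\ge1$, at the node of $P$ of level $\min\{K,\max\{0,i+\sigma\}\}$. Set
$$x_P=x_k(\xi^P),\qquad a_P=(-1)^{\sigma+1}a(\xi^P).$$

Suppose that $P$ and $P'$ first differ at level $j$. They share $\xi_i$ when $i+\sigma<j$, and use independent copies otherwise. The martingale property gives
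$$\mathbb E\big[\langle a_P,x_P-x_{P'}\rangle\mid\sigma\big]=(-1)^{\sigma+1}\sum_{i=1}^kt_i\,\mathbf 1[\sigma\ge j-i].$$
Averaging with (9), we obtain
$$\mathbb E\langle a_P,x_P-x_{P'}\rangle=(-1)^{j+1}\frac{\Gamma}{6k-1}. \tag{10}$$

**Step 2: finite dimension.** Take $d$ independent copies of the whole construction as coordinates. This gives vectors $\mathbf x_P\in\ell_p^d(X)$ and $\mathbf a_P\in\ell_q^d(X^*)$. We ask that all their norms be at most $2$, and that every empirical version of (10) have the correct sign and magnitude at least $\Gamma/(8k)$.

All the variables involved are bounded independently of $J$ and $d$. By Hoeffding's inequality, the requirements fail with probability at most $3J^{2K}e^{-cd}$, where $c>0$ is independent of $J$ and $d$. They can therefore be met for large $d$, provided that $\log J=O(\sqrt d)$.

Fix such vectors and halve them. They now lie in the unit balls, and with $\mu=\Gamma/(32k)$,
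$$(-1)^{j+1}\langle\mathbf a_P,\mathbf x_P-\mathbf x_{P'}\rangle\ge\mu\quad\text{whenever $P,P'$ first differ at level $j$.} \tag{11}$$

**Step 3: the functions.** Give the $h$-routine the pointers into odd levels. Give the $g$-routine the pointers into even levels and the leaf bits $\chi_P$. Let $\mathcal G$ and $\mathcal H$ be the sets of paths that follow all the pointers of the respective routine. The selected path $P^*$ belongs to both. Define
$$g(y)=\max_{P\in\mathcal G}\big\{\langle\mathbf a_P,y-\mathbf x_P\rangle+\mu\chi_P\big\},\qquad h(y)=\max_{P\in\mathcal H}\langle\mathbf a_P,\mathbf x_P-y\rangle.$$
These functions are convex and $1$-Lipschitz, and each depends only on its owner's input.

The two terms indexed by $P^*$ show that $f\ge\mu\chi_{P^*}$ everywhere. Any other path in $\mathcal G$ first differs from $P^*$ at an odd level, and any other path in $\mathcal H$ at an even level. By (11), $g(\mathbf x_{P^*})=\mu\chi_{P^*}$ and $h(\mathbf x_{P^*})=0$. Hence
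$$f^*=\mu\chi_{P^*}.$$

**Step 4: the reduction.** Suppose a method has expected error at most $\mu/16$ on every instance. By Markov's inequality, its error is at most $\mu/4$ with probability at least $3/4$.

After the method's $2k-1$ messages, let the $h$-routine send $x^{\rm out}$ and $h(x^{\rm out})$, each to accuracy $\mu/16$. The $g$-routine then knows $f(x^{\rm out})$ to within $\mu/8$, and announces whether its estimate exceeds $\mu/2$. This finds $\chi_{P^*}$ with probability at least $3/4$, using $K$ messages of $b'=b+O(d\dim X\cdot\log(2k))$ bits.

Choose $J=64K^2b'$, so that $\log J=O(\sqrt d)$. Lemma 3 bounds the success probability by $5/8$, a contradiction. Therefore
$$\mathcal E(k,\infty)\ge\frac{\Gamma}{512k}\ge\frac{\beta_k}{768k}. \tag{12}$$

#### The inner bound

We adapt the classical construction of [10]. Choose a martingale with $\|x_N\|_{L_p}\le1$ and $\sum_i\|\Delta x_i\|_{L_p}\ge\frac34\gamma_N$. Take a unit norming functional for $\Delta x_i$ in $L_q$, measurable at time $i$, and subtract its conditional mean at time $i-1$. This gives martingale differences $u_i$ with
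$$\|u_i\|_{L_q}\le2,\qquad \mathbb E\langle u_i,x_N\rangle=\|\Delta x_i\|_{L_p}.$$
Set $u_i=0$ outside $1\le i\le N$. Draw $\sigma$ independently and uniformly from $\{1-N,\dots,N\}$, and put $a_j=u_{j-\sigma}$ for $1\le j\le N+1$. Then $\mathbb E\langle a_j,x_N\rangle\ge3\gamma_N/(8N)$.

Form $\mathbf x$ and $\mathbf a_j$ from $d$ independent copies of $(x_N,a_1,\dots,a_{N+1})$. With probability tending to $1$ as $d\to\infty$, for all $j$,
$$\|\mathbf x\|\le2,\qquad\|\mathbf a_j\|_*\le3,\qquad\langle\mathbf a_j,\mathbf x\rangle\ge\gamma_N/(3N).$$
For a small fixed $\delta>0$, let
$$h_t(y)=\tfrac13\max_{j\le t}\{-\langle\mathbf a_j,y\rangle-3j\delta\},\qquad h=h_{N+1},\qquad g=0.$$
On the event above, $h$ is $1$-Lipschitz and $f^*\le h(\mathbf x/2)\le-\gamma_N/(18N)$. The oracle returns the gradient of the first active piece.

Simulate the method, using $h_t$ in place of $h$ for its $t$-th query $y_t$, and call its output $y_{N+1}$. Then $y_t$ depends only on the coins and on $\mathbf a_1,\dots,\mathbf a_{t-1}$. Given these, the coordinates of $\mathbf a_j$ for $j\ge t$ are independent, centered, and bounded by a constant $A$ independent of $d$. Hence
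$$\mathbb E\langle\mathbf a_j,y_t\rangle^2\le A^2d^{-2}\,\mathbb E\sum_m\|y_t^{(m)}\|^2\le A^2d^{1/p-1}\to0.$$
With probability tending to $1$, we thus have $|\langle\mathbf a_j,y_t\rangle|\le\delta$ for all $j\ge t$. In that case $h=h_t$ near every $y_t$, so the simulation is the true run, and $h(y_{N+1})\ge-(N+2)\delta$.

For small $\delta$, the instance is therefore admissible and the error is at least $\gamma_N/(20N)$, with probability tending to $1$. For large $d$, some admissible instance has expected error at least $\gamma_N/(24N)$. ∎

### Proof of Proposition 5

By Proposition 4, accuracy $\rho$ requires $\beta_k/k\le768\rho$ and $\gamma_N/N\le24\rho$.

Conversely, take $k=k(\rho/35)$ and $N=2N(\rho/35)$. Since $\beta_j\le\gamma_j$, we have $N\ge2k$. Subadditivity gives $\gamma_N/N\le\rho/35$, so Proposition 3 gives error at most $\rho$. The formula for $\ell_p^d$ follows from Section 2.2. ∎

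### Proof of Proposition 6

The $\ell_\infty^n$ norm is within a factor $e$ of the $\ell_p^n$ norm for $p=\ln n$. The same holds for $\ell_1^n$ with $q=\ln n$. For these exponents, Proposition 1 gives $\beta\le e\ln n$. The upper bound follows from Proposition 3 and the fact that the origin has error at most $2$.

For the lower bound, let $k_0=\min\{k,\lfloor\frac14\log_2n\rfloor\}$, and let $T$ be the time of the first tail in a sequence of fair coin tosses. For $0\le i\le k_0$, define
$$x_i=\begin{cases}(-1)^T&\text{if }T\le i,\\ (-1)^{i+1}/3&\text{if }T>i,\end{cases}\qquad a=-2^{k_0}\mathbf 1[T>k_0].$$
Keep $x_i$ constant after time $k_0$. This is a martingale with $|x_i|\le1$. Moreover $\mathbb E|a|=1$, $|a|\le n^{1/4}$, and $t_i=\frac23(-1)^i$ for $1\le i\le k_0$.

Repeat Steps 1–4 above with $d=n$, $(p,q)=(\infty,1)$ and $\Gamma=\sum_i(-1)^it_i=2k_0/3$. Each Hoeffding failure probability is at most $\exp(-cn^{1/2}/k^2)\le\exp(-cn^{3/10})$, for an absolute $c>0$. The number of events is $\exp(O(n^{1/5}))$. Thus the first inequality in (12) holds, and gives $\Omega(k_0/k)$ in $\ell_\infty^n$.

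For $\ell_1^n$, exchange the roles of $x_k$ and $a$. Writing $a_i$ for the conditional mean of $a$ at time $i$, the numbers $t_i=\mathbb E[\Delta a_i\,\Delta x_i]$ are unchanged. ∎

### Proof of Proposition 7

Let $a^*=\nabla g(x^*)$. Optimality of $x^*$ and smoothness of $g$ give, for $y\in D$,
$$h(y)\ge h(x^*)-\langle a^*,y-x^*\rangle,\qquad g(y)\ge g(x^*)+\langle a^*,y-x^*\rangle+\frac{\|\nabla g(y)-a^*\|_*^2}{2L}. \tag{13}$$

**One stage.** Suppose $x^0\in D$ has error at most $\delta\le L$. We construct $x^1\in D$ with error at most $3\delta/4$.

Take any $a^0$ within $\frac12\sqrt{L\delta}$ of $\nabla g(x^0)$. By (13), $\|a^0-a^*\|_*\le2\sqrt{L\delta}$. Put $m=4\sqrt{L\delta}$, and run Algorithm 2 on
$$\tilde g=(g-\langle a^0,\cdot\rangle)/m,\qquad\tilde h=(h+\langle a^0,\cdot\rangle)/m.$$
Use $k$ outer iterations, with $N_g$ steps for $g$ and $N_h$ steps for $h$. Both numbers are multiples of $k$, and the weights are $k/N_g$ and $k/N_h$.

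At an $h$-step, linearize $\tilde h$ at $\hat x_s$ and take $\pi_s(\tau)=2M\eta_s\tau/m$. With $x^1=(x^0+\bar x_h)/2$, convexity gives
$$\sum_{h\text{-steps}}\big[\eta_s\varphi_s(\bar x_s)+\pi_s(\|\bar x_s-\hat x_s\|)\big]\ge k\tilde h(\bar x_h)\ge k\big[2\tilde h(x^1)-\tilde h(x^0)\big].$$

For the $g$-steps, we use the usual accelerated averaging. Set $v_0=x^0$. If step $s$ is the $t$-th $g$-step, let
$$y_t=\frac{(N_g+t-1)v_{t-1}+\hat x_s}{N_g+t},\qquad v_t=\frac{(N_g+t-1)v_{t-1}+\bar x_s}{N_g+t}.$$
Linearize $\tilde g$ at $y_t$, and take $\pi_s(\tau)=L\eta_s\tau^2/(2mN_g)$. Smoothness and $\varphi_s\le\tilde g$ give
$$(N_g+t)\tilde g(v_t)\le(N_g+t-1)\tilde g(v_{t-1})+\varphi_s(\bar x_s)+\frac{L\|\bar x_s-\hat x_s\|^2}{2mN_g}.$$
By telescoping, the corresponding sum over the $g$-steps is at least $k[2\tilde g(v)-\tilde g(x^0)]$, where $v=v_{N_g}=(x^0+\bar x_g)/2$.

Insert both estimates in (5) with $x=x^*$, multiply by $m/(2k)$, and apply (8). We obtain
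$$g(v)+h(x^1)+\langle a^0,x^1-v\rangle+m\|x^1-v\|\le f^*+\delta', \tag{14}$$
where
$$\delta'=\frac\delta2+\frac{6\beta\sqrt{L\delta}}k+\frac L{N_g^2}\,\mathbb E\sum_{g\text{-steps}}\|\zeta_s\|^2+\frac{2M}{N_h}\,\mathbb E\sum_{h\text{-steps}}\|\zeta_s\|.$$

Under (3), telescoping $\mathbb E\|x_t\|^r$ along the martingale of Lemma 2 gives $\mathbb E\sum_s\|\zeta_s\|^r\le\kappa^r$. By Hölder's inequality, the last two terms are at most $L\kappa^2N_g^{-1-2/r}$ and $2M\kappa N_h^{-1/r}$. Thus $\delta'\le3\delta/4$ when
$$k\ge72\beta\sqrt{L/\delta},\qquad N_g\ge(12\kappa^2L/\delta)^{r/(r+2)},\qquad N_h\ge(24\kappa M/\delta)^r. \tag{15}$$
Without (3), use $\|\zeta_s\|\le1$ and $N_g\ge12L/\delta$. In each $h$-phase, take one step with $\varphi_s=\tilde h$ and $\pi_s=0$, which removes the last term of $\delta'$.

**From (14) to the error of $x^1$.** We claim that $\|\nabla g(x^1)-a^0\|_*\le m$. Otherwise, some $y$ strictly between $x^*$ and $x^1$ satisfies $\|\nabla g(y)-a^0\|_*=m$. Convexity, and monotonicity of $\nabla g$ along this segment, then give
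$$g(v)+\langle a^0,x^1-v\rangle+m\|x^1-v\|\ge g(y)+\langle\nabla g(y),x^1-y\rangle\ge g(y)+\langle a^*,x^1-y\rangle.$$
By (13), the left side of (14) is at least $f^*+\|\nabla g(y)-a^*\|_*^2/(2L)\ge f^*+2\delta$, a contradiction.

Since $g(x^1)\le g(v)+\langle\nabla g(x^1),x^1-v\rangle$, the claim and (14) yield $f(x^1)-f^*\le3\delta/4$.

**Initialization and total cost.** The $g$-routine first sends $\nabla g(0)$. The $h$-routine then minimizes $h+\langle\nabla g(0),\cdot\rangle$ over $D$ to accuracy $L/4$. By smoothness, the resulting point has error at most $3L/4$ for $f$.

This takes one exact subproblem. Under (3), the $h$-routine can instead run Algorithm 2 by itself, with $k=1$, on the pair $0$ and $(h+\langle\nabla g(0),\cdot\rangle)/m$, where $m=L/(24\beta)$. With $N_0$ subgradients, (5) and (8) give accuracy $3\beta m+4M\kappa N_0^{-1/r}$. Hence $N_0=\lceil(32\kappa M/L)^r\rceil$ suffices when $\rho\le3L/4$. When $\rho>3L/4$, the choice $N_0=\lceil(24\kappa M/\rho)^r\rceil$ already gives total error at most $5L/8+\rho/6\le\rho$.

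Finally, run stages with $\delta=(4/5)^jL$ until the error is at most $\rho$. The counts (15) form geometric series, whose sums are the stated bounds. ∎

*Remark.* The slack in $a^0$, in the initialization, and between $3/4$ and $4/5$ allows all messages to be rounded. If $\|\nabla g(0)\|_*\le M$, then $O(n\log(2k+M/\rho))$ bits per message suffice.

### Proof of Proposition 8

Given a Lipschitz instance, the $g$-routine can form by itself the envelope
$$\check g(x)=\inf_y\big\{g(y)+\|x-y\|^2/(2e_k)\big\}.$$
This function is convex and $1$-Lipschitz, its gradient is $(\varsigma/e_k)$-Lipschitz, and $g-e_k/2\le\check g\le g$. Multiplying $\check g$ and $h$ by $Le_k/\varsigma$ gives a smooth instance of the stated kind.

A method with expected error below $Le_k^2/(2\varsigma)$ on all such instances would have expected error below $e_k$ on every Lipschitz instance. This contradicts Step 4 in the proof of Proposition 4. ∎

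### Proof of Proposition 9

Let $\psi$ be one summand of $\Psi$. A change of variable gives
$$\psi(x,a)\pm ax=\sup_y\Big\{ay-\frac{U(x,y\mp x)}{p(p-1)^{p-1}}\Big\}.$$
By Proposition 1, this is a supremum of convex functions of $(x,a)$. Hence $\Psi-cQ$ is convex for $|c|\le1$, which proves the first claim.

Choosing $y=0$ in the definition shows that $\psi\ge0$. The lower bound on $U$ gives $\psi\le(p-1)(|x|^p/p+|a|^q/q)$. Thus $0\le\Psi\le p-1$ on $Z$.

Take $S=N$, $\eta_s=1/l$, $\pi_s(t)=2t/l$, and
$$W_s=c_sQ+(p-1)-\Psi+\theta(1-\|x\|_p^p)+\frac4l(N-s)N^{-1/p}.$$
These functions are concave, and $W_N\ge0$. Condition (4) follows from Clarkson's inequality and the bound $t\le N^{-1/p}+N^{1-1/p}t^p$, applied to $t=\|x-x'\|_p/2$.

With $\lambda(x,a)=-\langle w,x\rangle-\langle a,v\rangle$, Algorithm 1 is Algorithm 2 with linear models, except that it sets $\bar x_s=\hat x_s$. For this choice, the function maximized in step 3 of Algorithm 2 equals
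$$\lambda(z)+\widetilde W_s(z)+\eta_s\langle u_s-\varepsilon_sa,\hat x_s-x\rangle.$$
Since $\|u_s-\varepsilon_sa\|_*\le2$, this is at most $V_{s-1}$ by (6). Hence (7) and Lemma 1 still hold. As in the proof of Proposition 3, the error is at most
$$\frac{\max W_0+1}k\le\frac{p+8N^{1-1/p}/l}k=\frac pk+16N^{-1/p}.\qquad∎$$
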